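\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\mumin{\mu_{\min}}

\title{Generalized Nested Logit Bandits:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of \citet{melo2025} for
adversarial bandit algorithms based on generalized nested logit models. It has two
steps: (i) each choice probability is a sum of fractions whose denominators
increase with the utilities, so it falls at most exponentially when the utility of
its arm is lowered; and (ii) integrating this bound once gives the regret bound.
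No second derivatives, Bregman divergences, or quoted regret lemmas are needed.
The proof covers overlapping nests and nest-specific scale parameters.
\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit (MAB) problem, a learner chooses one of $n$
arms in each of $T$ rounds and sees only the reward of that arm. The classical
Exp3 algorithm \citep{auer} draws its arms from a Multinomial Logit (MNL) model.
Discrete choice theory offers richer sampling rules, in which similar alternatives
are grouped into possibly overlapping nests. The Generalized Nested Logit (GNL)
model of \citet{wen} is a standard example.

\citet{melo2025} show that these rules also have sublinear regret. Their main
result, Theorem~3.3, concerns a GNL surplus function $E$ with nest parameters
$\mu_\ell$, a stepsize $\eta>0$, and rewards in $[-1,0]$. It bounds the expected
regret by\footnote{In their statement the factor $\eta$ is typeset in the
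subscript of the minimum. Their proof shows that \eqref{eq:target} is meant.}
\begin{equation}\label{eq:target}
\eta\, E(\mathbf 0)+\frac{nT}{\eta\,\min_{\ell\in L}\mu_\ell}.
\end{equation}
Their proof has four parts. The regret is first decomposed into Bregman
divergences. These are then bounded under a Hessian condition called differential
consistency. A formula for the second derivatives of $E$ reduces that condition to
one on the generating function $G$. Finally, the second derivatives of $G$ are
written out and estimated. The first two parts are quoted from
\citet{abernethy2016}, and the formulas in the last two from \citet{prox}.

Our contributions are twofold.

First, we reprove the theorem from the formula for the choice probabilities alone.
Both second-derivative computations are replaced by the observation that the
denominators in this formula are monotone. Both quoted regret estimates are
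replaced by one integral of $e^{-z}\ge 1-z$ and a telescoping sum. We obtain
\eqref{eq:target} with its second term halved. This constant is also implicit in
the original argument, so the gain lies in the proof.

Second, we specify the additive constant in $E$. It does not affect the algorithm,
but it enters \eqref{eq:target}. We use only the inequality
$E(u)\ge\max_j u^{(j)}$, which follows from the standing zero-mean assumption of
\citet{melo2025}.

\subsection{Related literature}
The only earlier proof of the GNL bound known to us is that of \citet{melo2025},
whose preliminary version is \citet{melo2023}. It uses the potential-based
framework of \citet{abernethy2015,abernethy2016}. \citet{martin} analyze nested
logit sampling in a different setting, with a tree of disjoint classes, one scale
parameter per level, and feedback at every level.

The general devices used below are known. Importance weighting and a telescoping
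potential come from the analysis of Exp3 \citep{auer}. Controlling regret through
the ratio of successive sampling probabilities goes back to \citet{kalai}. The
closest precedent is \citet[Section~4]{poland}, who proves such a ratio bound for
bandits with independent exponential perturbations and linearizes it as we do; see
also \citet{neu}. \citet{abernethy2019} deduce ratio bounds from differential
consistency, and bandit regret bounds from ratio bounds. Our Lemma~\ref{lem:regret}
is a variant of these arguments, and we prove it in full. What we add is that for
GNL models, despite the dependence between the perturbations, the ratio bound can
be read directly off the choice probabilities.

\medskip
\noindent{\bfseries Notation:} The components of $x\in\R^n$ are
$x^{(1)},\ldots,x^{(n)}$, and $e^x$ is the componentwise exponential. We write
$e_i$ for the $i$-th coordinate vector, $\mathbf 0$ for the zero vector, and
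$\partial_i$ for the derivative in the $i$-th argument. The set of arms is
$A=\{1,\ldots,n\}$.

\section{Discrete Choice Background}

This section fixes the definitions and records the two properties of the model
that the proof uses, namely \eqref{eq:norm} and \eqref{eq:prob}.

\subsection{The surplus function}
An additive random utility model assigns the utility $u^{(i)}+\epsilon^{(i)}$ to
alternative $i\in A$, where $\epsilon$ is a random vector. Its surplus function is
$E(u)=\E\big[\max_{i}\{u^{(i)}+\epsilon^{(i)}\}\big]$. Assumption~1 of
\citet{melo2025} requires $\epsilon$ to have mean zero. Bounding the maximum below
by its $j$-th term then gives
\begin{equation}\label{eq:norm}
E(u)\ge u^{(j)}\qquad\text{for all } u\in\R^n,\ j\in A.
\end{equation}

\subsection{The Generalized Nested Logit model}
Let $L$ be a finite set of nests. Fix scale parameters $0<\mu_\ell\le\mu$ and
shares $\sigma_{i\ell}\ge0$. Arm $i$ belongs to nest $\ell$ if $\sigma_{i\ell}>0$.
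Every arm belongs to some nest, and no nest is empty. Put
$\mumin=\min_{\ell\in L}\mu_\ell$. The GNL generating function $G$ is given by
\[
G(e^u)=\sum_{\ell\in L}W_\ell(u)^{\mu_\ell/\mu},
\qquad
W_\ell(u)=\sum_{k\in A}\big(\sigma_{k\ell}\,e^{u^{(k)}}\big)^{1/\mu_\ell}.
\]
By a \emph{GNL surplus function} we mean any function
\begin{equation}\label{eq:surplus}
E(u)=\mu\ln G(e^u)+\kappa,\qquad \kappa\in\R.
\end{equation}
This is the closed form of the expected maximum \citep{mcfadden} with which
\citet{melo2025} work. We allow, but do not require, the shares of each arm to sum
to one. The class therefore includes the models with centered errors, because
subtracting a constant $b^{(i)}$ from $\epsilon^{(i)}$ only multiplies
$\sigma_{i\ell}$ by $e^{-b^{(i)}}$.

The choice probabilities are $\P^{(i)}=\partial_iE$. By the chain rule,
\begin{equation}\label{eq:prob}
\P^{(i)}(u)=\sum_{\ell\in L}
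\frac{\big(\sigma_{i\ell}\,e^{u^{(i)}}\big)^{1/\mu_\ell}}
     {W_\ell(u)^{1-\mu_\ell/\mu}\;G(e^u)}.
\end{equation}
They are positive and sum to one.

\begin{exm}[MNL and Nested Logit]
A single nest with unit shares, $\mu_\ell=\mu$ and $\kappa=0$ gives the MNL
surplus $E(u)=\mu\ln\sum_i e^{u^{(i)}/\mu}$. Disjoint nests with unit shares and
$\mu=1$ give the Nested Logit model.
\end{exm}

\section{GNL Multi-armed Bandit Algorithms}

In round $t$ the environment fixes a reward vector $u_t\in[-1,0]^n$, possibly
depending on earlier rounds, before the learner draws an arm $i_t$. The learner
follows Algorithm~2 of \citet{melo2025}, which we restate.

\begin{tcolorbox}
\begin{algo}[Surplus-based algorithm for $n$-armed bandits]\label{algo:mab}{\ \\}
{\bfseries Input}: Surplus function $E$, stepsize $\eta>0$\\
{\bfseries Initialize}: $\hat U_0=\mathbf 0$\\
{\bfseries For $t=1,\ldots,T$ do}:
\begin{itemize}
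\item Draw $i_t$ from the distribution $x_t=\nabla E(\hat U_{t-1}/\eta)$
\item Collect the reward $u_t^{(i_t)}$
\item Set $\hat u_t=\big(u_t^{(i_t)}/x_t^{(i_t)}\big)\,e_{i_t}$ and
      $\hat U_t=\hat U_{t-1}+\hat u_t$.
\end{itemize}
\end{algo}
\end{tcolorbox}

We measure performance by
\[
\mathcal R_T=\max_{j\in A}\;\E\Big[\sum_{t=1}^T\big(u_t^{(j)}-u_t^{(i_t)}\big)\Big].
\]
For a fixed reward sequence this is the expected regret against the best arm in
hindsight. A random sequence that does not react to the learner reduces to this
case by conditioning. For adaptive environments, $\mathcal R_T$ is the usual
pseudo-regret.

Each round lowers a single coordinate of $\hat U_t$. It is therefore enough to
know how fast the probability of an arm can fall when its own utility is lowered.

\begin{lem}\label{lem:regret}
Let $E:\R^n\to\R$ be continuously differentiable and satisfy \eqref{eq:norm}, and
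let the derivatives $\P^{(i)}=\partial_iE$ be positive and sum to one. Suppose
that for some $C>0$,
\begin{equation}\label{eq:ratio}
\P^{(i)}(u-re_i)\ge e^{-Cr}\,\P^{(i)}(u)
\qquad\text{for all } u\in\R^n,\ i\in A,\ r\ge0.
\end{equation}
Then Algorithm~\ref{algo:mab} satisfies
$\mathcal R_T\le\eta E(\mathbf 0)+CnT/(2\eta)$.
\end{lem}

\begin{proof}
Put $v_t=\hat U_t/\eta$. In round $t$, write $i=i_t$ and
$p=x_t^{(i)}=\P^{(i)}(v_{t-1})$. Then $v_t=v_{t-1}-se_i$, where
$s=-u_t^{(i)}/(\eta p)$ lies in $[0,1/(\eta p)]$. By \eqref{eq:ratio} and
$e^{-Cr}\ge1-Cr$,
\begin{align*}
\eta E(v_{t-1})-\eta E(v_t)
&=\eta\int_0^s\P^{(i)}(v_{t-1}-re_i)\,dr\\
&\ge\eta p\Big(s-\frac{Cs^2}{2}\Big)
\;\ge\;-u_t^{(i)}-\frac{C}{2\eta p}.
\end{align*}
Sum over $t$. Since $\eta E(v_T)\ge\hat U_T^{(j)}$ by \eqref{eq:norm}, every arm
$j$ satisfies
\[
\sum_{t=1}^T\big(\hat u_t^{(j)}-u_t^{(i_t)}\big)
\le\eta E(\mathbf 0)+\frac{C}{2\eta}\sum_{t=1}^T\frac1{x_t^{(i_t)}}.
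\]
Given $u_t$ and the earlier rounds, $i_t$ has distribution $x_t$. Hence
$\hat u_t^{(j)}$ has conditional mean $u_t^{(j)}$, and $1/x_t^{(i_t)}$ has
conditional mean $n$. Taking expectations proves the claim.
\end{proof}

\subsection{The regret bound for the GNL model}

We now prove the theorem of Melo and M\"uller.

\begin{thm}\label{thm:main}
Let $E$ be a GNL surplus function satisfying \eqref{eq:norm}, as it does when the
errors have mean zero. For every $\eta>0$, Algorithm~\ref{algo:mab} satisfies
\[
\mathcal R_T\le\eta\,E(\mathbf 0)+\frac{nT}{2\eta\,\min_{\ell\in L}\mu_\ell}.
\]
\end{thm}

\begin{proof}
Lower $u^{(i)}$ by $r\ge0$ in \eqref{eq:prob}. The $\ell$-th numerator is
multiplied by $e^{-r/\mu_\ell}\ge e^{-r/\mumin}$. No denominator grows, because
$W_\ell(u)$ and $G(e^u)$ are nondecreasing in $u^{(i)}$ and $1-\mu_\ell/\mu\ge0$.
Thus \eqref{eq:ratio} holds with $C=1/\mumin$, and Lemma~\ref{lem:regret} applies.
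\end{proof}

For the MNL model with $n\ge2$ we have $E(\mathbf 0)=\mu\ln n$ and $\mumin=\mu$.
The best choice of $\eta$ then gives the familiar Exp3 bound $\sqrt{2nT\ln n}$.
The two remarks below are not needed for the proof.

\begin{rem}[The additive constant]
Keeping only the term of arm $j$ in each $W_\ell$ shows that every GNL surplus
function satisfies
\[
E(u)\ge u^{(j)}+c,\qquad
c=\kappa+\mu\ln\min_{k\in A}\sum_{\ell\in L}\sigma_{k\ell}^{1/\mu}.
\]
The function $E-c$ satisfies \eqref{eq:norm} and defines the same algorithm.
Theorem~\ref{thm:main} therefore applies to every GNL model, centered or not, with
$E(\mathbf 0)-c$ in place of $E(\mathbf 0)$.

Suppose that $\kappa=0$ and that the shares of each arm sum to one. If $\mu\ge1$,
or if the nests are disjoint, then $c\ge0$ and no correction is needed. For
overlapping nests with $\mu<1$, the constant cannot always be dropped. Take two
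arms, three nests, $\sigma_{i\ell}=1/3$ and $\mu_\ell=\mu=1/2$. Then $\kappa=0$
gives $E(\mathbf 0)=\frac12\ln\frac23<0$, so \eqref{eq:target} is negative for
large $\eta$, whereas zero rewards give zero regret. The zero-mean assumption
excludes this choice of $\kappa$.
\end{rem}

\begin{rem}[Differential consistency and other generating functions]
The intermediate results of \citet{melo2025} follow as by-products. Letting
$r\downarrow0$ in \eqref{eq:ratio} gives $\partial_i^2E\le C\,\partial_iE$ for
twice differentiable $E$, so \eqref{eq:ratio} is an integrated form of
differential consistency. With $C=1/\mumin$ this is their Theorem~3.2.

Their Theorem~3.1 concerns a general Generalized Extreme Value model, with
$E(u)=\mu\ln G(e^u)$ for a nondecreasing generating function $G$ such that
$x^{(i)}\partial_i^2G\le\tilde C\,\partial_iG$ and $\tilde C>-1$. This hypothesis
says that the numerator of the fraction in
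\[
\P^{(i)}(u)=\mu\,\big(x^{(i)}\big)^{1+\tilde C}\cdot
\frac{\big(x^{(i)}\big)^{-\tilde C}\,\partial_iG(x)}{G(x)},\qquad x=e^u,
\]
is nonincreasing in $x^{(i)}$. Lowering $u^{(i)}$ therefore cannot decrease the
fraction, and \eqref{eq:ratio} holds with their constant $C=1+\tilde C$.
\end{rem}

\end{document}
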